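# Run-Time Limits of Generational Mutation–Selection Algorithms under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how much noise a population can average away without crossover. We consider generational algorithms that flip each bit with probability $\chi/n$, evaluate each individual with fresh Gaussian noise of variance $\sigma^2$, and use any selection scheme that sees only the sorted noisy values. Suppose the population size $\lambda\ge3$ satisfies $\log\lambda=o(\min\{n,(\chi\sigma)^{2/3}\})$. We show that, on every function that changes by at most one per bit flip, such an algorithm needs $2^{n-o(n)}$ generations to find a given string, as random search does. For onemax with constant $\chi$ and $\log^{3/2}(n)\ll\sigma\le n$ we find the sharp threshold. The smallest population with which such an algorithm finds the optimum in polynomially many generations has size $\exp((3/2+o(1))(\chi\sigma)^{2/3})$. This is attained by the $(\mu,\lambda)$ EA with $\mu=\lambda^{2/3}$.

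### Categories and Subject Descriptors

F.2 [Analysis of Algorithms and Problem Complexity]; G.1.6 [Optimization]: Global optimization

### General Terms

Theory

### Keywords

Run-time analysis; noisy optimisation; implicit averaging; Muller's ratchet.

## 1. INTRODUCTION

A population is widely held to protect an evolutionary algorithm (EA) against noise. Similar individuals are evaluated many times over, so the errors should cancel without explicit resampling [6, 15]. Prügel-Bennett, Rowe and Shapiro [17] proved that their *paired-crossover EA* (PCEA) solves onemax with noise variance $n$ in $O(n\log^2(n))$ evaluations. They attributed this to crossover and averaging acting together, and argued informally that the same noise would defeat a mutation-based algorithm. Our aim is to separate the two mechanisms and determine what averaging achieves on its own.

Run-time analysis under noise began with Droste's study of the $(1+1)$ EA [5]. Gießen and Kötzing [10] showed that populations enlarge the tolerable noise. Dang and Lehre [3], and later Lehre and Qin [14], showed that non-elitist populations handle large Gaussian noise if the mutation rate is lowered as the noise grows. Antipov et al. [1] survey these and later results. Much less is known about what populations cannot do. Friedrich et al. [7, 8] proved that the $(\mu+1)$ EA with polynomial $\mu$ fails on onemax, but only when the standard deviation of the noise exceeds the whole range of the fitness. The general lower bounds of Lehre [13] and Doerr [4] require a small reproductive rate, so they do not apply to strong selection that has been blunted by noise. In population genetics, the loss of fitness in finite asexual populations is known as Muller's ratchet. Haigh [12] and Goyal et al. [11] estimate when it operates under a fixed selection coefficient.

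We make two contributions. The first is a lower bound that holds for every Lipschitz fitness function and every selection scheme based on the sorted noisy values. The scheme may be arbitrarily strong, need not favour higher values, and may adapt to all the values it has seen. Take a generational algorithm with a polynomial population and mutation rate $1/n$. As soon as the noise variance is $\omega(\log^3(n))$, it needs $2^{n-o(n)}$ generations to find any given string. Retuning the mutation rate has a price: for polynomial $\sigma$, every fixed rate up to $1/2$ needs $\Omega(n\sigma/\log^{3/2}(n))$ generations. For comparison, the PCEA needs $O(\sigma\log(n))$ generations on onemax when $\sqrt n\le\sigma\le n$.

The second contribution is the exact threshold on onemax, which shows that the exponent in the first result cannot be improved. Truncation selection keeping $\lambda^{2/3}$ out of $\lambda$ individuals turns out to be optimal among all these schemes, to leading order in $\log\lambda$. For the noise of [17] and mutation rate $1/n$, the population must have size $\exp((3/2+o(1))n^{1/3})$.

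The lower bounds require that every offspring passes through mutation, that the noise is redrawn at each evaluation, and that selection is not told who is related to whom. Elitist algorithms are not covered.

Section 2 collects our tools and defines the algorithms. Section 3 treats general Lipschitz functions and section 4 treats onemax. In section 5 we put crossover back, and section 6 concludes.

## 2. BACKGROUND MATERIAL

We first give three comparison results, which are used in section 4, and then describe the algorithms. Logarithms are natural, and $\mathbb E[X;E]$ denotes the expectation of $X$ times the indicator of $E$.

### 2.1 Proof Tools

We use Chernoff bounds, the bounded differences inequality, Chebyshev's association inequality and the maximal inequality for non-negative supermartingales. We also use Hölder's inequality in the form

$$\mathbb E\Big[\exp\int\log X_u\,d\nu(u)\Big]\le\exp\int\log\mathbb E[X_u]\,d\nu(u),\tag{1}$$

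where $\nu$ is a probability measure and the $X_u$ are positive.

The first result says that random reweighting cannot favour a heavy individual unless the randomness is itself biased.

**THEOREM 1.** *Let $\pi_1,\dots,\pi_N>0$, let $c=c(Y)$ be a non-negative, non-zero vector depending on a random vector $Y$, and put $q_l=c_l\pi_l/\sum_r c_r\pi_r$. Let $\pi_i\ge\pi_j$. Suppose that exchanging $Y_i$ and $Y_j$ exchanges $c_i$ and $c_j$ and fixes the other entries of $c$. Let $E$ be an event preserved by this exchange, on which the exchange multiplies the density (or mass function) of $Y$ by at most $e^\kappa$. Then*

$$\mathbb E[q_i;E]/\pi_i\le e^{\kappa}\,\mathbb E[q_j;E]/\pi_j.$$

◇

PROOF. Pair each outcome in $E$ with its exchange. Let $(c_i,c_j)=(x,x')$ in the first outcome, and let $S,S'$ be the two denominators. Then $S-S'=(x-x')(\pi_i-\pi_j)$, so

$$\frac{x}{S}+\frac{x'}{S'}\le\frac{x'}{S}+\frac{x}{S'}.$$

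The left side is the sum of $q_i/\pi_i$ over the pair, and the right side is the sum of $q_j/\pi_j$. Multiply the left side by the larger of the two densities and the right side by $e^\kappa$ times the smaller, and integrate. □

The next result turns such pairwise comparisons into a bound on averages.

**THEOREM 2.** *Let $\pi$ be a positive probability vector and $q$ a random probability vector. Let $k_i$ be real numbers, let $g_i\ge0$ be a non-increasing function of $k_i$, and let $J=\{j:k_j\le k^+\}$. Suppose that events $E_{ij}$ and numbers $\kappa_i\ge0$ satisfy*

$$\mathbb E[q_i;E_{ij}]/\pi_i\le e^{\kappa_i}\,\mathbb E[q_j]/\pi_j\qquad\text{whenever }k_i<k_j\le k^+.$$

*Let $G$ be an event on which, for every $i$, the set of $j\in J$ for which $E_{ij}$ holds has $\pi$-measure at least $\gamma$. Then*

$$\gamma\,\mathbb E\Big[\sum_i q_ig_i;G\Big]\le\sum_{i\in J}\pi_ig_ie^{\kappa_i}.$$

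◇

PROOF. The left side is at most $\sum_i\sum_{j\in J}\pi_jg_i\mathbb E[q_i;E_{ij}]$. Split $g_i=\min(g_i,g_j)+(g_i-g_j)_+$. In the first part, drop $E_{ij}$ and interchange the names $i$ and $j$. The second part vanishes unless $k_i<k_j\le k^+$, and then the hypothesis applies. The total is at most

$$\sum_{i\in J}\sum_j\pi_i\mathbb E[q_j]\big(\min(g_i,g_j)+e^{\kappa_i}(g_i-g_j)_+\big).$$

The bracket is at most $g_ie^{\kappa_i}$, and $\sum_j\mathbb E[q_j]=1$. □

Finally, for a non-zero measure $\alpha$ on $\{0,\dots,n\}$ write $\alpha[k]=\alpha(\{0,\dots,k\})$. We write $\alpha\succeq\beta$ if $\alpha[k]\beta[l]\ge\alpha[l]\beta[k]$ for all $k<l$. This is a reversed hazard rate order. It is transitive, ignores normalisation, and implies $\alpha[k]/\alpha[n]\ge\beta[k]/\beta[n]$. Let $\mathsf M$ be the transition matrix of the number of zeros when each bit is flipped with probability $p\in(0,1/2]$. The following facts are classical, and the key inequality in the proof goes back to Capéraà [2].

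**THEOREM 3.** *(a) If $\alpha\succeq\beta$ and $v>0$ is non-increasing, then $v\alpha\succeq v\beta$. If $v>0$ is non-increasing on the support of $\beta$, then $v\beta\succeq\beta$.*

*(b) If $\alpha$ is the law of a sum of independent Bernoulli variables and $\beta$ is obtained by raising some of their parameters, then $\alpha\succeq\beta$.*

*(c) If $\alpha\succeq\beta$, then $\alpha\mathsf M\succeq\beta\mathsf M$.* ◇

PROOF. We first show that if $\alpha\succeq\beta$ and $v,\phi\ge0$ are non-increasing, then

$$\alpha(\phi v)\,\beta(v)\ge\alpha(v)\,\beta(\phi v).\tag{2}$$

By linearity we may take $\phi$ to be the indicator of $\{0,\dots,k\}$. The case $\beta[k]=0$ is trivial, so scale to make $\alpha[k]=\beta[k]$. Then $\alpha[l]\ge\beta[l]$ for $l\le k$ and $\alpha[l]\le\beta[l]$ for $l\ge k$. Write $v$ as a non-negative combination of indicators of initial segments. This shows that $\alpha$ gives at least as much $v$-weight as $\beta$ to $\{0,\dots,k\}$, and at most as much to its complement, which proves (2).

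The first claim in (a) follows by restricting $v$ to $\{0,\dots,l\}$. The second holds because $(v\beta)[k]/\beta[k]$ is a running average of $v$.

For (b), raise one parameter from $q$ to $q'$. The distribution function $F$ of the sum of the other variables is log-concave, so

$$\alpha[k]\beta[l]-\alpha[l]\beta[k]=(q'-q)(F_kF_{l-1}-F_{k-1}F_l)\ge0.$$

By (b), the rows of $\mathsf M$ satisfy $\mathsf M_j\succeq\mathsf M_{j+1}$. Part (c) is then (2) with $v(j)=\mathsf M_j[l]$ and $\phi(j)=\mathsf M_j[k]/\mathsf M_j[l]$. □

### 2.2 Mutation–Selection Algorithms

An evaluation of $x\in\{0,1\}^n$ returns $f(x)+\sigma\eta$, where $\eta\sim\mathcal N(0,1)$ is drawn afresh each time. A *mutation–selection algorithm* with population bound $\lambda\ge3$ and mutation rate $p=\chi/n\in(0,1/2]$ starts from a population $\Pi_0$ of between $1$ and $\lambda$ independent uniform strings. It obtains $\Pi_{t+1}$ from $\Pi_t$ as follows.

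1. Each member of $\Pi_t$ is evaluated once.
2. The selection scheme receives the sorted list of values. It assigns a number of offspring to each position in the list, with a total between $1$ and $\lambda$. It may use all earlier lists and its own random bits.
3. Each offspring is a copy of its parent with every bit flipped independently with probability $p$. The offspring form $\Pi_{t+1}$.

This includes tournament, ranking, Boltzmann and fitness-proportional selection, with any control of the selection pressure and population size based on the observed values. It includes the $(\mu,\lambda)$ EA, in which each of $\lambda$ offspring picks a parent uniformly from the $\mu$ individuals with the highest values. Averaging $r$ evaluations per individual simply replaces $\sigma$ by $\sigma/\sqrt r$.

We write $L=\log\lambda$, and $c_i$ for the number of offspring of individual $i$. Our lower bounds use a single property of selection. Given the past and the scheme's random bits, exchanging the noisy values of $i$ and $j$ exchanges $c_i$ and $c_j$ and changes no other offspring number.

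## 3. LIPSCHITZ FUNCTIONS

We call $f$ *Lipschitz* if flipping one bit changes it by at most one. Other Lipschitz constants are handled by rescaling $\sigma$. Our results therefore apply to linear functions with bounded weights, to max-cut on graphs of bounded degree, and to MAX-SAT with a bounded number of occurrences per variable.

Close relatives have nearly the same fitness, so noise makes them nearly interchangeable. Selection may be able to distinguish distant relatives, but choosing between whole families can multiply the size of a family by at most $\lambda$. We make this precise by following families over blocks of generations, in the spirit of Witt's family trees [18]. The first step uses a Hölder argument familiar from differential privacy [16].

**THEOREM 4.** *Let $F$ be a set of $N$ members of the current population whose fitnesses lie in an interval of length $d$. For $i\in F$ let $h_i=c_i/\sum_{j\in F}c_j$, with $h_i=0$ if the sum is zero. Then, conditionally on the past,*

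$$\mathbb E[h_i]\le\frac1N\,e^{2d\sqrt L/\sigma}.$$

◇

PROOF. Some $j\in F$ has $\mathbb E[h_j]\le1/N$. By the exchange property, $\mathbb E[h_i]$ equals the expectation of $h_j$ when the means of the noisy values of $i$ and $j$ are exchanged. The likelihood ratio for this change is $e^{\theta\eta-\theta^2/2}$, where $\eta$ is standard normal and $0\le\theta\le\sqrt2\,d/\sigma$. We may assume $\theta>0$. Since $0\le h_j\le1$, Hölder's inequality gives, for $r>1$,

$$\mathbb E[h_i]\le N^{-(1-1/r)}e^{(r-1)\theta^2/2}\le N^{-1}e^{L/r+r\theta^2/2}.$$

Take $r=\sqrt{2L}/\theta$. If this is at most one, the claimed bound exceeds one and there is nothing to prove. □

**THEOREM 5.** *Let $f$ be Lipschitz, and let $W,K$ be positive integers with $a=4(W-1)\sqrt L/\sigma\le1/2$. Put*

$$A=(K+1)L+4a\big(n+K(2L+\chi W)\big)+1.$$

*For every mutation–selection algorithm and every string $y$,*

$$\mathbb P(y\in\Pi_t)\le\begin{cases}2^{-n}e^{A}&\text{if }t\le KW,\\[2pt] 2^{-n}\exp\big(A+ne^{-2\chi KW/n}\big)&\text{if }t>KW.\end{cases}$$

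◇

PROOF. Consider a block of $W'\le W$ generations starting at time $t_0$, and condition on the history up to $t_0$. Each member of $\Pi_{t_0}$ founds a *family*, consisting of its descendants. For an individual in the block, let $D$ be the number of bit flips along its line of descent since $t_0$. Let $R_u$ be the largest value of $D$ seen in any family during the first $u$ steps, and put $R=R_{W'}$. At step $u$, two members of one family differ in fitness by at most $2R_u$.

Let $\nu_u$ be the uniform distribution on a given family at step $u$, or the zero measure if the family is extinct. For a function $\phi\ge0$ of the line of descent, let $M\phi$ be its expectation after one more mutation. Theorem 4 gives

$$\mathbb E[\nu_{u+1}(\phi)\mid\text{past}]\le e^{\kappa_u}\nu_u(M\phi),\qquad\kappa_u=4R_u\sqrt L/\sigma.\tag{3}$$

Thus $e^{-\sum_{v<u}\kappa_v}\nu_u(M^{W'-u}\phi)$ is a supermartingale. Since $R_0=0$, we have $\sum_{v<W'}\kappa_v\le aR$. A family has at most $\lambda$ members, so summing over families gives, for any non-negative function $\phi$ on strings,

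$$\mathbb E\Big[e^{-aR}\sum_{x\in\Pi_{t_0+W'}}\phi(x)\Big]\le\lambda\sum_{x\in\Pi_{t_0}}M^{W'}\phi(x).\tag{4}$$

The same inequality (3) also controls $R$. For $\phi=e^D$ we have $M\phi\le e^{2\chi}\phi$. Hence

$$e^{-2\chi u-\sum_{v<u}\kappa_v}\sum_{\text{families}}\nu_u(e^D)$$

is a supermartingale with initial value at most $\lambda$. At the first step with $R_u\ge r$ its value is at least $e^{-2\chi W-ar+r}/\lambda$. The maximal inequality yields $\mathbb P(R\ge r)\le e^{2L+2\chi W-r/2}$. So $R$ is stochastically dominated by $4L+4\chi W$ plus an exponential variable of mean two, and

$$\mathbb E[e^{R/4}]\le2e^{L+\chi W}\le e^{2L+\chi W}.\tag{5}$$

Now divide the time from $t_1=\max(0,t-KW)$ to $t$ into at most $K$ blocks, and let $S$ be the sum of their values of $R$. Put $S^*=4(n+K(2L+\chi W))$. Iterating (5) gives $\mathbb P(S>S^*)\le e^{-n}$. Iterating (4), with $\phi$ the indicator of $y$, gives

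$$\mathbb P(y\in\Pi_t)\le e^{-n}+e^{aS^*}\lambda^K\,\mathbb E\Big[\sum_{x\in\Pi_{t_1}}M^{t-t_1}(x,y)\Big].$$

If $t_1=0$, the last expectation is at most $\lambda2^{-n}$, because mutation preserves the uniform distribution. Otherwise we use

$$M^{KW}(x,y)\le\Big(\frac{1+(1-2p)^{KW}}2\Big)^n\le2^{-n}\exp\big(ne^{-2\chi KW/n}\big).$$

In both cases the term $e^{-n}$ is absorbed by the final $1$ in $A$. □

Choosing the block length gives our main theorem.

**THEOREM 6.** *Let $f$ be Lipschitz and suppose that*

$$\varepsilon=\max\Big\{\frac Ln,\ \Big(\frac{L^{3/2}}{\chi\sigma}\Big)^{1/2}\Big\}\le\frac18.$$

*For every mutation–selection algorithm, every string $y$ and every generation $t$,*

$$\mathbb P(y\in\Pi_t)\le2^{-n}\exp\big(53\,n\,\varepsilon\log(1/\varepsilon)\big).$$

◇

PROOF. Put $\tau=\log(1/\varepsilon)\ge2$, $W=\lceil L/(\varepsilon\chi)\rceil$ and $K=\lceil\tau n/(\chi W)\rceil$. Then $a\le4\varepsilon\le1/2$ and $L/\varepsilon\le\chi W\le2n$. It follows that $\tau n\le K\chi W\le2\tau n$ and $KL\le2\varepsilon\tau n$. The first two terms of $A$ are therefore at most $4\varepsilon\tau n$ and $48\varepsilon\tau n$. Finally, $1+ne^{-2\tau}\le\varepsilon\tau n$. Apply theorem 5. □

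If $L=o(\min\{n,(\chi\sigma)^{2/3}\})$ then $\varepsilon\to0$. A union bound over generations shows that, for any constant $\delta>0$, a given string is exponentially unlikely to appear within $2^{(1-\delta)n}$ generations.

Approximation fails too. Let $\bar f$ be the mean of $f$ over all strings. By the bounded differences inequality, the fraction of strings with

$$|f-\bar f|>6n\sqrt{\varepsilon\log(1/\varepsilon)}$$

is at most $2e^{-72n\varepsilon\log(1/\varepsilon)}$. For example, take $\sigma^2=n$, constant $\chi$ and polynomial $\lambda$. With high probability, every individual in the first $e^{n^{3/4}}$ generations then has fitness $\bar f\pm O(n^{7/8}\log(n))$.

One can escape theorem 6 by lowering $\chi$, as in [3, 14]. The next theorem shows that the search is then necessarily slow.

**THEOREM 7.** *There is an absolute constant $c>0$ with the following property. Let $f$ be Lipschitz and $L\le cn$. For every mutation–selection algorithm, whatever its rate $p\in(0,1/2]$, and every string $y$,*

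$$\mathbb P(y\in\Pi_t)\le2^{-n/2}\qquad\text{for all }t\le c\,n\sigma/L^{3/2}.$$

◇

PROOF. Fix $\varepsilon_0\le1/8$ with $53\varepsilon_0\log(1/\varepsilon_0)\le1/3$, and note that $e^{1/3}<\sqrt2$. If $L^{3/2}/(\chi\sigma)\le\varepsilon_0^2$ and $c\le\varepsilon_0$, theorem 6 applies.

Otherwise $\chi\le L^{3/2}/(\varepsilon_0^2\sigma)$. For a small constant $a_0$, put $W=1+\lfloor a_0\sigma/(4\sqrt L)\rfloor$, $K=\lfloor a_0n/L\rfloor$ and $c=\min(\varepsilon_0,a_0^2/8)$. Then $a\le a_0$ and $KW\ge cn\sigma/L^{3/2}$. Either $W=1$ and $a=0$, or $\chi W\le a_0L/(2\varepsilon_0^2)$. In both cases $A=O(a_0n)$, which is at most $n/3$ when $a_0$ is small enough. Apply the first case of theorem 5. □

## 4. ONEMAX

For onemax the fitness of a string with $k$ zeros is $n-k$. Throughout this section $\chi$ is constant.

A rough calculation predicts the threshold. Keeping $\mu$ out of $\lambda$ individuals gives each additional one a selective advantage of about $s=\sqrt{2\log(\lambda/\mu)}/\sigma$. At mutation–selection balance a fraction $e^{-\chi/s}$ of the population is optimal [12], so we need $s\log\mu>\chi$. The left side is largest when $\mu=\lambda^{2/3}$. This suggests that the critical value of $\log\lambda$ is

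$$L^*=\tfrac32(\chi\sigma)^{2/3}.$$

We prove that no selection scheme does better and that truncation achieves it.

### 4.1 Below the Threshold

Consider a list of at most $\lambda$ individuals with $k_1,k_2,\dots$ zeros, and let $k_{\min}$ be the least of these numbers. Define

$$Z_b=\sum_ie^{-bk_i},\qquad\pi_i^b=\frac{e^{-bk_i}}{Z_b},\qquad m(b)=\sum_i\pi_i^bk_i,\qquad H(b)=bm(b)+\log Z_b.$$

Here $H(b)\in[0,L]$ is the entropy of $\pi^b$. The function $m$ is non-increasing, $(\log Z_b)'=-m(b)$, and $0\le m(b)-k_{\min}\le L/b$.

A single exponential sum, as used in [4], can grow quickly under strong selection. We work instead with ratios, in which most of this growth cancels. For $b\le B$ let

$$Q=Q(b,B)=\frac{Z_B}{Z_b}=\sum_i\pi_i^be^{-(B-b)k_i}.$$

The best individual has $\pi^b$-weight at least $1/\lambda$, so

$$\lambda^{-1}e^{-(B-b)k_{\min}}\le Q\le e^{-(B-b)k_{\min}}.\tag{6}$$

**THEOREM 8.** *Let $\chi>0$ and $0<\epsilon<1$ be constants, and let $\sigma\to\infty$ with $\sigma\le n$. There are constants $c,\delta>0$ such that the following holds for every mutation–selection algorithm on onemax with $\log\lambda\le(1-\epsilon)L^*$. With probability $1-e^{-\Omega(n)}$, no string with at most $\delta n$ zeros appears in the first $e^{cn}$ generations.* ◇

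PROOF. As $\lambda$ is only an upper bound, we may take $L=(1-\epsilon)L^*$. Then $\sigma=\Theta(L^{3/2})$ and $L=o(n)$. Choose constants $0<b_0<B_0$ such that

$$\int_{b_0}^B(e^{-b}-e^{-B})\,db\ge1-\epsilon/3\qquad\text{for all }B\ge B_0.\tag{7}$$

Let $\nu$ be the uniform distribution on $\{(b,B):B_0\le B\le B_0+1,\ b_0\le b\le B\}$. All estimates below are uniform on this region, and the constants in $O(\cdot)$ do not depend on $\delta$. Our potential is

$$U=\exp\Big(\frac12\int\log Q\,d\nu\Big).$$

With $c_0=\frac12\int(B-b)\,d\nu>0$, inequality (6) gives

$$e^{-L/2-c_0k_{\min}}\le U\le e^{-c_0k_{\min}}.\tag{8}$$

We split a generation into two steps. Selection produces the list of parents, in which individual $i$ appears $c_i$ times. Mutation is then applied to each entry of that list. In each step a prime denotes the value after the step.

*Mutation.* Let $\Delta_i$ be the change in $k_i$, and put

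$$\Lambda_k(b)=\log\mathbb E[e^{-b\Delta}]=(n-k)\log(1-p+pe^{-b})+k\log(1-p+pe^b).$$

Let $q_i$ be the probability vector proportional to $\pi_i^be^{-b\Delta_i}$, so that $Q'=\sum_iq_ie^{-(B-b)(k_i+\Delta_i)}$.

Condition on the other changes and tilt the law of $\Delta_i$ by $e^{-b\Delta_i}$. The function $q_ie^{b\Delta_i}$ increases with $\Delta_i$, while $e^{-(B-b)\Delta_i}$ decreases. The association inequality therefore gives

$$\mathbb E[Q']\le\sum_i\mathbb E[q_i]\,g_i,\qquad g_i=e^{-(B-b)k_i+\Lambda_{k_i}(B)-\Lambda_{k_i}(b)}.$$

The $k$-derivative of $\Lambda_k(B)-\Lambda_k(b)$ is $O((B-b)/n)$, so for large $n$ the number $g_i$ is a non-increasing function of $k_i$.

Suppose $k_i<k_j$. We can couple $\Delta_i\ge\Delta_i^\circ$ and $\Delta_j\le\Delta_j^\circ$, where $\Delta_i^\circ$ and $\Delta_j^\circ$ are independent copies of the change in a string with $k_i$ zeros and $n-k_j$ ones. Passing to $\Delta_i^\circ,\Delta_j^\circ$ raises $q_i$ and lowers $q_j$, after which theorem 1 applies with $\kappa=0$. Hence $\mathbb E[q_i]/\pi_i^b\le\mathbb E[q_j]/\pi_j^b$. Theorem 2, with $J$ the whole list and all events certain, gives

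$$\mathbb E[Q']\le\sum_i\pi_i^bg_i=Q\sum_i\pi_i^Be^{\Lambda_{k_i}(B)-\Lambda_{k_i}(b)}.$$

This is always $O(Q)$. If $k_{\min}\le2\delta n$, then $\pi^B$ has mass $o(1)$ on $k>3\delta n$. For $k\le3\delta n$ we have $\Lambda_k(b)=\chi(e^{-b}-1)+O(\delta)+o(1)$. So (1) yields

$$\mathbb E[U']\le U\exp\Big(-\frac\chi2\int(e^{-b}-e^{-B})\,d\nu+O(\delta)+o(1)\Big).\tag{9}$$

If instead $k_{\min}>2\delta n$, then $\mathbb E[U']=O(U)=O(e^{-2c_0\delta n})$ by (8).

*Selection.* We first need to know that $\pi^b$ is concentrated. Put $\zeta=L^{-1/4}$ and

$$\omega(b)=m(b-\zeta)-m(b+\zeta)+\sqrt L.$$

We have $Z_{b-\zeta}/Z_b\le e^{\zeta m(b-\zeta)}$ and $Z_{b+\zeta}/Z_b\le e^{-\zeta m(b+\zeta)}$. Markov's inequality applied to $e^{\pm\zeta k}$ then shows that

$$\pi^b\{i:|k_i-m(b)|>\omega(b)\}\le2e^{-L^{1/4}}.\tag{10}$$

Moreover $\omega(b)=O(L)$, and telescoping gives $\int_{b_0}^{B_0+1}\omega(b)\,db=O(L^{3/4})$.

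Fix $(b,B)$. Let $q_i$ be proportional to $c_i\pi_i^b$ and let $g_i=e^{-(B-b)k_i}$, so that $Q'=\sum_iq_ig_i$. Put $k^+=m(b)+\omega(b)$, and note that $k^+-k_{\min}=O(L)$. Rank the individuals $r_i=1,2,\dots$ by increasing $k_i$, and let $\eta_i$ be their noise variables. Define

$$E_{ij}=\big\{|\eta_i|\le\sqrt{2\log r_i}+L^{1/4},\ |\eta_j|\le L^{1/4}\big\}.$$

Let $G$ be the event that $|\eta_i|\le\sqrt{2\log r_i}+L^{1/4}$ for all $i$ and that $\pi^b\{j:|\eta_j|>L^{1/4}\}\le1/L$. A union bound and Markov's inequality give $\mathbb P(G^c)=O(Le^{-\sqrt L/2})=o(1)$.

Exchanging the noisy values $Y_i,Y_j$ changes the logarithm of their density by $\pm(Y_i-Y_j)(k_j-k_i)/\sigma^2$. For $k_i<k_j\le k^+$, the absolute value of this on $E_{ij}$ is at most

$$\kappa_i=(k^+-k_i)\sqrt{2\log r_i}/\sigma+O(L^{-1/4})=O(1).$$

Apply theorem 1 to the exchange-invariant event that the absolute change is at most $\kappa_i$. This verifies the hypothesis of theorem 2, and (10) lets us take $\gamma=1-o(1)$. We obtain

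$$\mathbb E[Q';G]\le(1+o(1))\,Q\sum_{i:k_i\le k^+}\pi_i^Be^{\kappa_i}.$$

By (10), all but $o(1)$ of the mass of $\pi^B$ lies on individuals with $|k_i-m(B)|\le\omega(B)$. For these individuals

$$\log r_i\le-\log\pi_i^B\le H(B)+B\omega(B)$$

and $k^+-k_i\le m(b)-m(B)+\omega(b)+\omega(B)$. Consequently $\mathbb E[Q';G]\le Qe^{\ell+\xi}$, where

$$\ell=\frac{(m(b)-m(B))\sqrt{2H(B)}}\sigma,\qquad0\le\xi=O\Big(\sqrt{\frac{\omega(b)+\omega(B)}L}\Big)+o(1).$$

By the Cauchy–Schwarz inequality, $\int\xi\,d\nu=o(1)$.

To handle $G^c$, repeat the argument with every $E_{ij}$, and $G$, replaced by the event $G_0$ that all $|\eta_i|\le3\sqrt L$. Again $\kappa_i=O(1)$, so $\mathbb E[Q';G_0]=O(Q)$. Also $\mathbb P(G_0^c)\le2\lambda^{-3}$, and $Q'\le\lambda Q$ by (6). Hence $\mathbb E[Q']=O(Q)$, and

$$\mathbb E[\sqrt{Q'}]\le\sqrt{\mathbb E[Q';G]}+\sqrt{\mathbb P(G^c)\,\mathbb E[Q']}\le\sqrt Q\,e^{(\ell+\xi)/2+o(1)}.$$

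Inequality (1) now gives

$$\mathbb E[U']\le U\exp\Big(\frac12\int\ell\,d\nu+o(1)\Big).\tag{11}$$

*Combining the steps.* We have

$$\int_0^B(m(b)-m(B))\,db=\log Z_0-H(B)\le L-H(B).$$

So, for each $B$,

$$\int_{b_0}^B\ell\,db\le\max_{0\le H\le L}\frac{(L-H)\sqrt{2H}}\sigma=\frac{(2L/3)^{3/2}}\sigma\le(1-\epsilon)\chi.$$

Compare this with (7). For a small constant $\delta<1/8$ and large $n$, the product of the factors in (9) and (11) is at most one. Thus the potentials $U_t$ of the successive generations satisfy

$$\mathbb E[U_{t+1}]\le\mathbb E[U_t]+O(e^{-2c_0\delta n}).$$

With probability $1-e^{-\Omega(n)}$ the initial population has $k_{\min}\ge2\delta n$. Conditionally on this, $\mathbb E[U_t]=O((t+1)e^{-2c_0\delta n})$. By (8) and Markov's inequality, generation $t$ has $k_{\min}\le\delta n$ with probability $O((t+1)e^{L/2-c_0\delta n})$. A union bound over $t\le e^{c_0\delta n/3}$ completes the proof. □

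### 4.2 Above the Threshold

For the converse we compare the population with an infinite population in which the bits are optimised one at a time. This keeps the best class of the comparison population large enough for Chernoff bounds to apply.

**THEOREM 9.** *Let $\chi,\epsilon>0$ be constants. There is a constant $C$ such that the following holds when $C\log^{3/2}(n)\le\sigma\le n$. The $(\mu,\lambda)$ EA with $\lambda=\lceil e^{(1+\epsilon)L^*}\rceil$ and $\mu=\lceil\lambda^{2/3}\rceil$ finds the optimum of onemax in $O(n\sigma^{2/3}\log(n))$ generations with probability $1-o(1)$.* ◇

PROOF. Put

$$s=\frac1\sigma\sqrt{\frac{2L}{3(1+\epsilon)}}.$$

Then $s=\Theta(1/L)$, $p=o(s)$ and $\chi/s=(1+o(1))\log(\mu)/(1+\epsilon)$.

*The comparison population.* Consider a string with independent bits. Reweighting its law by $e^{-sk}$ and then mutating keeps the bits independent. The probability $q$ of a zero at a site is mapped to

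$$\varphi(q)=p+(1-2p)\frac{qe^{-s}}{1-q+qe^{-s}}\le1-p.$$

The odds $x=q/(1-q)$ obey $x'\le(e^{-s}x+p)/(1-p)$. This linear map has slope at most $e^{-s/2}$ and fixed point $x^*=(1+o(1))p/s$. Starting from $q=1$, the odds are at most $1/p$ after one step. They are at most $x^*+1/n$ from some time $T=O(\log(n)/s)$ onwards.

Hold site $i$ at $q=1$ until time $(i-1)T$, and let it follow $\varphi$ afterwards. Let $\beta_t$ be the resulting law of the number of zeros. Its least support point $a_t$ is the number of sites still held. By theorem 3(b),

$$(e^{-sk}\beta_t)\mathsf M\succeq\beta_{t+1}.\tag{12}$$

At most one released site has made fewer than $T$ steps. Hence $\beta_t$ has mean $a_t+O(L)$, and $\beta_t[a_t]\ge pe^{-nx^*-1}$. Since $nx^*=(1+o(1))\chi/s$, a large enough $C$ ensures that

$$\mu\,\beta_t[a_t]\ge n^{10}\qquad\text{for all }t.\tag{13}$$

*The invariant.* Say that $\alpha$ *leads $\beta$ with error $x$* if some measure $\pi\succeq\beta$ satisfies $e^{-x}\pi[k]\le\alpha[k]\le e^x\pi[k]$ for all $k$. This relation has three properties.

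(i) It implies $\alpha[k]/\alpha[n]\ge e^{-2x}\beta[k]/\beta[n]$.

(ii) It is preserved when both measures are multiplied by a positive non-increasing function, and when $\mathsf M$ is applied to both. This follows from theorem 3, because the new cumulative sums are non-negative combinations of the old ones.

(iii) Let $a$ be the least support point of $\beta$. If $e^{-y}\le\alpha'[k]/\alpha[k]\le e^y$ for all $k\ge a$, then $\alpha'$ leads $\beta$ with error $x+y$. To see this, keep $\pi[k]$ for $k\ge a$ and redefine it as $\alpha'[k]\pi[a]/\alpha'[a]$ for $k<a$.

Let $\alpha_t$ count the members of $\Pi_t$ by their number of zeros, and put $\theta=n^{-4}$. We show that, with high probability, $\alpha_t$ leads $\beta_t$ with error $O(t\theta)$ for all $t\le nT$. This error is $o(1)$. The claim holds at $t=0$, since $\beta_0$ is concentrated at $n$. Assume it at time $t$.

*Selection.* Choose $z>z'$ so that the expected numbers of noisy values above $z$ and $z'$ are $(1-\theta)\mu$ and $(1+\theta)\mu$. An individual with $k$ zeros exceeds $z$ with probability $w(k)=\bar\Phi(u_k)$, where $u_k=(z-n+k)/\sigma$ and $\bar\Phi$ is the standard normal upper tail. Define $w'$ from $z'$ in the same way.

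As $\bar\Phi$ is log-concave, $w'/w$ is non-decreasing. Therefore

$$(w\alpha_t)[k]\le(w'\alpha_t)[k]\le\frac{1+\theta}{1-\theta}\,(w\alpha_t)[k].$$

Since $w$ is non-increasing, (i) and (13) give $(w\alpha_t)[k]\ge n^{10}/4$ for $k\ge a_t$. For each such $k$, count the individuals with at most $k$ zeros that exceed $z$, and those that exceed $z'$. With probability $1-e^{-\Omega(n^2)}$, all these counts are within a factor $1\pm\theta/2$ of their means. The $\mu$ selected individuals then include everyone above $z$ and no one below $z'$. Their counting measure $\alpha^{\rm sel}$ thus satisfies

$$\alpha^{\rm sel}[k]=(1+O(\theta))\,(w\alpha_t)[k]\qquad\text{for }k\ge a_t.$$

By Markov's inequality for $\beta_t$ and (i), at least a quarter of the population has at most $k^*=a_t+O(L)$ zeros. Hence $\bar\Phi(u_{k^*})\le4\mu/\lambda$. As $L/\sigma=o(1)$, this gives $u_k\ge(1-o(1))\sqrt{2L/3}$ for all $k\ge a_t$. The normal hazard rate at $u$ is at least $u$, so

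$$w(k+1)/w(k)\le e^{-u_k/\sigma}\le e^{-s}\qquad\text{for }k\ge a_t.$$

Theorem 3(a) gives $w\beta_t\succeq e^{-sk}\beta_t$. By (ii) and (iii), $\alpha^{\rm sel}$ leads $e^{-sk}\beta_t$, with the error increased by $O(\theta)$.

*Mutation.* By (ii) and (12), the measure $(\lambda/\mu)\alpha^{\rm sel}\mathsf M$ leads $\beta_{t+1}$ with the same error. Given the selected individuals, $\alpha_{t+1}[k]$ is binomial with mean $(\lambda/\mu)(\alpha^{\rm sel}\mathsf M)[k]$. For $k\ge a_{t+1}$ this mean is at least $n^{10}/2$, by (i) and (13). Chernoff bounds and (iii) complete the induction step, again with failure probability $e^{-\Omega(n^2)}$.

At time $nT=O(n\sigma^{2/3}\log(n))$ no site is held. Property (i) then gives $\alpha_{nT}[0]>0$, so the optimum is in the population. □

A selection scheme can add noise of its own, so theorem 9 also gives a polynomial-time algorithm whenever $\sigma=O(\log^{3/2}(n))$. Together with theorem 6, this shows that for constant $\chi$ the noise variance that polynomial populations can tolerate on onemax is of order exactly $\log^3(n)$.

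## 5. RESTORING CROSSOVER

For contrast we show that the obstruction disappears with crossover, even at the same mutation rate. The argument is a modest extension of the site-by-site analysis in [17].

The PCEA starts from $P$ uniform strings and creates each member of the next population independently. It draws two distinct parents uniformly, forms two complementary children by uniform crossover, evaluates each once and keeps the one with the higher value. We then also mutate the winner at rate $p=\chi/n\ge0$.

**THEOREM 10.** *Fix $v\in(0,1]$, and suppose that changing any zero to a one raises $f$ by between $v$ and $1$. There are constants $c,C>0$ such that the following holds when $\sqrt n\le\sigma\le n$, $\chi\sigma\le cn$ and $P=\lceil C\sigma\log(n)\rceil$. After $O(\sigma\log(n))$ generations, the expected number of zeros in a random member of the population is at most $O(\chi\sigma)+1/n$.* ◇

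PROOF. Suppose the parents differ at site $i$. The child with a one there exceeds the other child in true fitness by at least $S+v$, where $S$ is their fitness difference after site $i$ is set to zero in both. The variable $S$ is symmetric, and each remaining crossover choice changes it by at most two. So its variance is at most $n$, and $|S|\le2\sqrt n\le2\sigma$ with probability at least $3/4$. Writing $\Phi$ for the standard normal distribution function, the child with the one wins with probability at least

$$\mathbb E\Big[\Phi\Big(\frac{S+v}{\sqrt2\,\sigma}\Big)\Big]\ge\frac12+\frac\kappa2$$

for some $\kappa=\Theta(1/\sigma)$ with $\kappa\le1$.

Let $q$ be the frequency of zeros at site $i$. The parents differ there with probability at least $2q(1-q)$. So the next value $Pq'$ is binomial and, for $q\le2/3$,

$$\mathbb E[q']\le(1-\kappa/3)\,q+p.\tag{14}$$

Choose $c$ so that $p\le\kappa/48$, and put $\theta=\kappa/6$. For $q\le2/3$,

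$$\mathbb E[e^{\theta Pq'}]\le e^{\theta(1+\theta)P\,\mathbb E[q']}\le e^{\theta P\max(q,1/4)}.$$

Initially $q\le3/5$, except with probability $e^{-\Omega(P)}$. Stop the process when $q$ first exceeds $2/3$. By Markov's inequality this happens within $t$ generations with probability at most $(t+1)e^{-\theta P/15}+e^{-\Omega(P)}$. For $t=\lceil9\log(n)/\kappa\rceil$ and large $C$ this is at most $n^{-3}$. Iterating (14) up to the stopping time gives $\mathbb E[q_t]\le3p/\kappa+2n^{-3}$. Summing over the sites proves the theorem. □

Take $\sigma^2=n$ and mutation rate $1/n$. With crossover, $O(n\log^2(n))$ evaluations bring the population within expected distance $O(\sqrt n)$ of the optimum. By theorem 6, every mutation–selection algorithm with a polynomial population stays at distance $(1/2-o(1))n$ for exponentially many generations. If the mutation rate may be tuned, the PCEA with $\chi=0$ finds the optimum in $O(\sqrt n\log(n))$ generations with high probability. Theorem 7 shows that a mutation–selection algorithm with a polynomial population still needs $\Omega(n^{3/2}/\log^{3/2}(n))$ generations.

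## 6. CONCLUSION

For generational mutation–selection algorithms with a mutation rate of order $1/n$, averaging by the population is a weak defence against Gaussian noise. On any Lipschitz function, once $\sigma$ is much larger than $\log^{3/2}\lambda$ and $\lambda$ is subexponential, the search gains at most a factor $e^{o(n)}$ over random sampling. On onemax, in the range covered by theorem 9, the critical population size is $\exp((3/2+o(1))(\chi\sigma)^{2/3})$, and simple truncation attains it. This proves, for this class of algorithms, the failure that was anticipated in [17].

The proof also explains why crossover helps. Under mutation, a new allele stays attached to the string in which it arose. Selection cannot distinguish that string from its close relatives, and by the time their descendants differ enough to be distinguished, each carries many other mutations. Crossover lets each allele be tested on many backgrounds, so a bias of order $1/\sigma$ can accumulate at all sites at once.

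Our lower bounds leave open elitist algorithms and schemes that use genealogical information. They also do not address noise that is fixed once for each string, a setting proposed in [17] and studied for particular algorithms in [9]. Finally, theorem 6 gives the order of the critical value of $\log\lambda$ for general Lipschitz functions but not its constant. It would be interesting to know whether any such function with a unique optimum admits a smaller constant than onemax.
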